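\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\JM}{J_{\mathrm{MM}s}}
\newcommand{\JO}{J_{\mathrm{OQ}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Excess Delay of Maximal Matching Switching with Speedup\\ under Bernoulli Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare a combined input-output queued switch that uses arbitrary maximal matchings with an output queued switch. Both start empty, and arrivals are Bernoulli and independent across inputs and time slots. For uniform traffic of load $\lambda<1$ and speedup $s\ge3$, we prove that the two mean delays differ by at most a constant $c_s$, independent of the load and of the number of ports. The ratio of the average backlogs is therefore $1+O(1-\lambda)$. We also show that it never exceeds $1+1/(s(s-2))$. At speedup $3$ this is $4/3$, where the bound of Cogill and Lall for large switches is $10/3$. Matching upper and lower bounds show that the best constant is $c_s=(s!)^{-s+O(1)}$. For $s\ge4$, the constant bound extends to nonuniform admissible traffic in which no input-output pair has rate above $1/2$.
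\end{abstract}

\section{Introduction}

An $N\times N$ crossbar moves cells from inputs to outputs along a matching, so cells that compete for a port have to be buffered. The benchmark for any buffering scheme is the output queued switch. It never leaves an output idle while a cell for that output is present, and so it has the least possible backlog. The price is a fabric that runs up to $N$ times faster than the lines.

An input queued switch runs at line speed and relies on its scheduler instead. Maximum weight matching achieves full throughput \cite{McKeown96}, and its heavy traffic backlog was determined in \cite{Maguluri16}. See \cite{Ameen26} for recent work on how the backlog of such switches scales with $N$. Maximal matchings are much cheaper to compute. Without speedup, their mean delay is bounded independently of $N$ at loads below $1/2$ \cite{Neely09,Gong19}.

A combined input-output queued (CIOQ) switch has buffers on both sides of the fabric and performs $s$ matchings per slot, where $s$ is the speedup. With $s=2$, any choice of maximal matchings gives full throughput \cite{Dai00}. At the same speedup, specially chosen matchings can keep the outputs work conserving \cite{Krishna99} or emulate output queueing exactly \cite{Chuang99}. Those schedulers use information about the output queues, and their guarantees do not cover arbitrary maximal matchings.

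This paper determines how much delay can be lost by choosing the maximal matchings arbitrarily. In \cite{Charny98}, delay bounds were obtained for speedup above $4$ and leaky bucket traffic. For Bernoulli traffic and speedup $2$, backlog bounds were given in \cite{Leonardi03} and in \cite{Shah03}, the latter reporting a factor of $5$ relative to output queueing. The closest work is that of Cogill and Lall \cite{CL06}. For uniform Bernoulli traffic and $s\ge3$, they bounded the ratio of the average backlogs by
\begin{equation}\label{eq:CL}
\frac{N}{N-1}\cdot\frac{2(s-1)^2+(s-1)}{(s-1)^2-1},
\end{equation}
which is greater than $2$ at every speedup. We know of no later improvement of this bound.

In the same traffic model, with load $\lambda$ and $s\ge3$, we replace \eqref{eq:CL} by
\[
1+\min\left\{\frac{\lambda}{s(s-2\lambda)},\;4c_s(1-\lambda)\right\},
\qquad c_s=(s!)^{-s+O(1)}.
\]
Thus every maximal matching policy with speedup $3$ is optimal in heavy traffic, uniformly in $N$. A lower bound shows that the factor $1-\lambda$ and the stated decay of $c_s$ are both sharp. We also treat nonuniform traffic in which no input-output pair has rate above $1/2$. Finally, for uniform traffic and speedup $2$, we prove heavy traffic optimality for each fixed $N$.

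\section{Preliminaries}

\subsection{Maximal Size Matchings}

Before each round of scheduling, join input $i$ to output $j$ if input $i$ holds a cell for $j$. The scheduler picks a matching in this graph to which no edge can be added, and transfers one cell along each chosen edge. Hence, whenever input $i$ holds a cell for $j$, at least one of $i$ and $j$ is matched.

A \emph{policy} is any rule for choosing these matchings. It may be randomized and may depend on the whole past, but not on future arrivals. The letter $i$ always denotes an input, $j$ and $l$ denote outputs, and $v$ denotes a port of either kind.

\subsection{The Switch Model}

We use the dynamics of \cite{CL06}, with $N\ge2$ and an initially empty switch. In each slot, input $i$ receives at most one cell, and it receives a cell for output $j$ with probability $\lambda_{ij}$. Arrivals are independent across inputs and slots. Throughout the paper we assume
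\begin{equation}\label{eq:traffic}
\sum_j\lambda_{ij}\le1,\qquad \lambda_j:=\sum_i\lambda_{ij}<1,\qquad \lambda_{ij}\le\tfrac12 .
\end{equation}
Put $\eps_j=1-\lambda_j$ and $\Lambda=\sum_j\lambda_j$. \emph{Uniform traffic} is the case $\lambda_{ij}=\lambda/N$ with $0<\lambda<1$.

Let $X_{ij}(t)$ and $Y_j(t)$ be the input and output queue lengths at the start of slot $t$. During the slot, $s$ rounds of scheduling take place, then each nonempty output queue emits one cell, and then the arrivals $A_{ij}(t)$ are added. Let $A_v(t)$ and $d_v(t)$ count the arrivals and transfers in slot $t$ that involve port $v$. Let $U_j(t)=1$ if output $j$ emits nothing in slot $t$, and $U_j(t)=0$ otherwise. We write $\F_t$ for the history just before the arrivals of slot $t$.

The number of cells in the switch for output $j$ is $Z_j=Y_j+\sum_iX_{ij}$. Let $Q_j$ be the same quantity for an output queued switch with the same arrivals. Then
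\begin{align*}
Z_j(t+1)&=Z_j(t)-1+U_j(t)+A_j(t),\\
Q_j(t+1)&=Q_j(t)-1+\ind{Q_j(t)=0}+A_j(t),
\end{align*}
and $Q_j(t)\le Z_j(t)$ by induction. For a process $W$ and a horizon $T$, write $\av{W}=\frac1T\sum_{t<T}E[W(t)]$. All limits of such averages are taken as $T\to\infty$. Define
\[
J_j=\limsup\av{Z_j},\qquad \JM=\limsup\Big\langle\sum_jZ_j\Big\rangle\le\sum_jJ_j .
\]

It is standard that $Q_j(t)$ increases stochastically to a stationary law $\pi_j$, with $\pi_j(0)=\eps_j$ and mean $q_j=\lambda_j+E[A_j(A_j-1)]/(2\eps_j)$. We put $\JO=\sum_jq_j$. For uniform traffic,
\begin{equation}\label{eq:OQ}
\JO=\lambda N+\frac{\lambda^2(N-1)}{2(1-\lambda)},
\qquad\text{so}\qquad
\frac{\Lambda}{4(1-\lambda)}\le\JO\le\frac{\Lambda}{1-\lambda}.
\end{equation}
In view of Little's law, we call $(\JM-\JO)/\Lambda$ the \emph{excess delay}.

The first lemma attributes all excess backlog to cells that are present while their output is idle. It uses the quadratic function $h_3$ of \cite{CL06}, and isolates the unused service term as in the drift method of \cite{Eryilmaz12}.

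\begin{lem}\label{lem:drift}
For every $T$, we have $\av{Z_j}\le q_j+\av{Z_jU_j}/\eps_j$.
\end{lem}

\begin{proof}
Let $h(z)=z^2+(1-2\lambda_j)z$, which is nonnegative on the nonnegative integers. Expanding the recursion for $Z_j$ and using $U_j^2=U_j$ gives
\[
E[h(Z_j(t+1))\mid\F_t]-h(Z_j(t))=2\eps_j(q_j-Z_j(t))+2Z_j(t)U_j(t).
\]
Take expectations, sum over $t<T$, and use $h(Z_j(0))=0$.
\end{proof}

To cancel the factor $1/\eps_j$, we will use the fact that $Q_j$ is rarely small.

\begin{lem}\label{lem:small}
For all $k\ge0$, we have $\pi_j(k)\le4\eps_j$. Hence $\lim\av{g(Q_j)}\le4\eps_j\sum_{k\ge0}g(k)$ for every summable $g\ge0$.
\end{lem}

\begin{proof}
Since $1-x\ge4^{-x}$ on $[0,\frac12]$, we have $a_0:=P(A_j=0)=\prod_i(1-\lambda_{ij})\ge\frac14$. The balance equation at $0$ gives $\pi_j(0)+\pi_j(1)=\eps_j/a_0\le4\eps_j$. For $k\ge1$, balance across the cut between $k$ and $k+1$ gives
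\[
a_0\pi_j(k+1)=(\pi_j(0)+\pi_j(1))P(A_j\ge k+1)+\sum_{m=2}^k\pi_j(m)P(A_j\ge k+2-m).
\]
Because $\sum_{n\ge2}P(A_j\ge n)=\lambda_j-(1-a_0)\le a_0$, the bound follows by induction.
\end{proof}

Call a cell \emph{waiting at time $t$} if it arrived before slot $t$ and is still at its input after the $s$ rounds of slot $t$. Let $L_v(t)$ count the waiting cells whose input or output is $v$. Then $L_v(0)=0$ and
\begin{equation}\label{eq:L}
L_v(t+1)=L_v(t)+A_v(t)-d_v(t+1).
\end{equation}

Consider a cell that arrives at $(i,j)$ in slot $a$, and put $B_k=A_j(a)+\dots+A_j(a+k-1)$. If the cell is waiting at time $t=a+k$, then $i$ or $j$ was matched in each of the $sk$ rounds of slots $a+1,\dots,t$. Input $i$ received at most $k$ cells in slots $a,\dots,t-1$, so
\begin{equation}\label{eq:wait}
L_i(t)+L_j(t)+(s-1)k\le L_i(a)+L_j(a)+B_k .
\end{equation}
This way of counting the competitors of a cell is also the basis of \cite{Charny98}.

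Given $\F_a$ and $A_{ij}(a)=1$, the variable $B_k-1$ is a sum of independent Bernoulli variables of total mean at most $k$. Under this conditioning, for $k\ge1$ and $z\ge1$,
\begin{equation}\label{eq:mgf}
E[B_k]\le k+1,\qquad E[z^{B_k}]\le ze^{(z-1)k}.
\end{equation}
We will often take the expectation of a sum over cells. To do so, we sum over $(i,j,a)$ with weight $\lambda_{ij}$ and condition in this way.

\section{Main Result}

By Lemma \ref{lem:drift}, our task is to bound $\av{Z_jU_j}$. We will (i) obtain an explicit bound from second moments, (ii) show that this term is of order $\eps_j$, (iii) find the dependence on $s$ from above and below, and (iv) combine these results into a bound on the ratio of backlogs. We begin with the explicit bound.

\begin{thm}\label{thm:explicit}
For uniform traffic, $s\ge2$, and every policy,
\[
\JM-\JO\le\frac{\lambda}{s(s-2\lambda)}\cdot\frac{\lambda^2(N-1)}{2(1-\lambda)} .
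\]
\end{thm}

\begin{proof}
By \eqref{eq:L}, $L_v(t+1)+d_v(t+1)=L_v(t)+A_v(t)$. Apply the identity $\binom{x+y}2=\binom x2+xy+\binom y2$ to both sides, take expectations, and sum over $t\le T-2$. Dropping nonnegative terms on the left gives
\begin{equation}\label{eq:port}
\av{L_vd_v}\le\lambda\av{L_v}+E\binom{A_v}{2}.
\end{equation}
The last term is $0$ at an input and $\lambda^2(N-1)/(2N)$ at an output.

Let $n=\sum_iL_i=\sum_jL_j$. Each waiting cell has $d_i+d_j\ge s$ at its two ports, so $\sum_vL_vd_v\ge sn$. Summing \eqref{eq:port} over all ports yields
\[
(s-2\lambda)\av{n}\le\lambda^2(N-1)/2 .
\]
If $U_j=1$, then $Y_j=d_j=0$, so all $Z_j$ cells for output $j$ are waiting at inputs with $d_i=s$. Hence $s\sum_jZ_jU_j\le\sum_iL_id_i$. Summing \eqref{eq:port} over the inputs alone gives $s\sum_j\av{Z_jU_j}\le\lambda\av n$. Now apply Lemma \ref{lem:drift}.
\end{proof}

The next lemma shows that an output can idle needlessly only if some cell arrived at an input whose backlog was large compared with $Q_j$. Weighing an input backlog against an output queue is in the spirit of \cite{Chuang99,Krishna99}, where the scheduler is designed to enforce the comparison.

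\begin{lem}\label{lem:idle}
For $s\ge3$,
\[
\av{Z_jU_j}\le\sum_i\lambda_{ij}\av{L_i^2\,\ind{L_i\ge\max(s,Q_j)}}.
\]
\end{lem}

\begin{proof}
Suppose $U_j(t)=1$ and $Z_j(t)>0$. Then $Y_j(t)=d_j(t)=0$, and all cells for $j$ are waiting. Let an oldest one have arrived at input $i$ in slot $a=t-k$. Then $Z_j(t)\le B_k$. All cells counted by $Z_j(a)$ left the switch in slots $a,\dots,t-1$, so $Q_j(a)\le Z_j(a)\le k$.

All cells transferred to $j$ in slots $a+1,\dots,t$ left in slots $a+1,\dots,t-1$, so there are at most $k-1$ of them. Input $i$ was therefore matched at least $sk-k+1$ times in slots $a+1,\dots,t$. Thus $1\le L_i(t)\le L_i(a)+k-(sk-k+1)$, that is, $L_i(a)\ge(s-2)k+2$. Summing over the possible oldest cells and using \eqref{eq:mgf},
\[
\av{Z_jU_j}\le\sum_i\lambda_{ij}\sum_{k\ge1}(k+1)\av{\ind{L_i\ge(s-2)k+2,\ Q_j\le k}}.
\]
The event in the indicator forces $L_i\ge s$ and $Q_j\le k\le L_i-2$. Finally, $\sum_{k=1}^{L_i-2}(k+1)\le L_i^2$.
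\end{proof}

We now need moments of $L_i$ on the rare event that $Q_j$ is small. Unconditional moments are not enough, because a policy can watch $Q_j$ and behave worst at exactly those times. We therefore build $Q_j$ into the function being averaged. The following lemma is the main step.

\begin{lem}\label{lem:charge}
For every sufficiently large integer $p$ there is a constant $C_p$, depending only on $p$, with the following property. Let $Q$ be one of the processes $Q_l$, or the zero process. If $s\ge3$, then
\[
\sum_v\av{L_v^{p-1}\ind{L_v\ge Q}}\le C_p\Lambda\av{(1+Q)^{-2}} .
\]
If $s\ge4$, then also $\av{L_v^{p-1}\ind{L_v\ge Q}}\le C_p\av{(1+Q)^{-2}}$ for every port $v$.
\end{lem}

\begin{proof}
Set
\[
\eta=\frac1{p^2},\quad \kappa=1+\frac1p,\quad \nu=\kappa\,\frac{1+\eta}{1-\eta},\quad
\theta=\frac{2\nu}{1+\nu},\quad K=\frac4{\theta-1},\quad \beta=\frac{2p+1}{(p+1)^2}.
\]
As $p\to\infty$ we have $\theta=1+\frac1{2p}+O(p^{-2})$, so $\theta^p\to\sqrt e$. Also $p\beta\to2$. We take $p\ge3$ large enough that $\nu\le4/3$. Below, $C$ denotes constants depending only on $p$. For $x,q\ge0$ let
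\[
f(x,q)=\frac{x^{p+1}}{(q+Kx)^2},\qquad f(0,0)=0 .
\]
Then $f(cx,q)\le c^{p+1}f(x,q)$ for $c\ge1$. Moreover $f$ is convex in $x$. Indeed, $g=\partial_x\log f$ satisfies $g\ge(p-1)/x$ and $\partial_xg\ge-(p+1)/x^2$, so $g^2+\partial_xg\ge0$.

Since $x^{p-1}\ind{x\ge q}\le(K+1)^2f(x,q)$, it suffices to bound $F_v=\av{f(L_v,Q)}$. We charge this quantity to the waiting cells, and then bound what each cell pays in terms of the state it found on arrival.

\medskip\noindent\emph{Step 1: the charges.}
At time $t$, each port $v$ ranks its $L=L_v(t)$ waiting cells from youngest to oldest, breaking ties arbitrarily. It gives the cell of rank $m$ the level $x=\min(L,\kappa m)$ and charges it $x^p/(Q(t)+Kx)^2$. If $L\ge1$, the port collects at least
\begin{equation}\label{eq:collect}
\frac1{(Q(t)+KL)^2}\int_0^L\min(L,\kappa m)^p\,dm=\beta f(L,Q(t)).
\end{equation}

\medskip\noindent\emph{Step 2: the levels of one cell.}
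Fix a cell that arrives at $(i,j)$ in slot $a$, and put
\[
b=\sup_{k\ge0}\{B_k-(1+\eta)k\},\qquad M_0=\frac{L_i(a)+L_j(a)}2,\qquad M=M_0+2b,\qquad q=Q(a),
\]
where $B_0=0$. Take $z=1+\eta$ in \eqref{eq:mgf}. Conditionally on $\F_a$ and on the arrival,
\begin{equation}\label{eq:b}
E[z^b]\le1+z\sum_{k\ge1}\big(e^\eta z^{-(1+\eta)}\big)^k\le C,
\end{equation}
because $(1+\eta)\log(1+\eta)>\eta$.

Suppose the cell is waiting at time $a+k$. Let $x_k\ge x_k'\ge1$ be its two levels at that time, and let $y_k=(1-\eta)(k+b)$. Both of its ranks are at most $\max(k,B_k)\le(1+\eta)(k+b)$. Together with \eqref{eq:wait}, this gives
\[
x_k\le\nu y_k,\qquad x_k+x_k'+\sigma y_k\le2M,
\]
where $\sigma=1$ if $s=3$ and $\sigma=2$ if $s\ge4$. Using $\nu\le4/3$, we conclude that
\begin{equation}\label{eq:levels}
M\ge1,\qquad k\le4M,\qquad x_k\le\min(\nu y_k,\,2M-y_k)\le\theta M,\qquad x_k'\le\tfrac45M .
\end{equation}
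If $s\ge4$, then $x_k(1+2/\nu)\le2M$, so $x_k\le\frac45M$ as well.

\medskip\noindent\emph{Step 3: the payment of one cell.}
The process $Q$ falls by at most one per slot, so $Q(a+k)+K\theta M\ge q-4M+K\theta M=q+KM$. The function $x/(Q(a+k)+Kx)$ is nondecreasing in $x>0$. A charge at level $x\le\theta M$ is therefore at most
\[
x^{p-2}\frac{\theta^2M^2}{(q+KM)^2}=\frac{\theta^2f(M,q)}M\Big(\frac xM\Big)^{p-2}.
\]
The points $y_k$ have spacing $1-\eta$. The function $(\min(\nu y,2M-y)/M)^{p-2}$ is unimodal on $[0,2M]$, with maximum $\theta^{p-2}$ and integral $2M\theta^{p-2}/(p-1)$. Hence \eqref{eq:levels} gives
\[
\sum_k\Big(\frac{x_k}M\Big)^{p-2}\le\frac{2M\theta^{p-2}}{(p-1)(1-\eta)}+\theta^{p-2},
\qquad
\sum_k\Big(\frac{x'_k}M\Big)^{p-2}\le4M\Big(\frac45\Big)^{p-2}.
\]
Let $\Pi$ be the total that the cell ever pays to its two ports. Either $\Pi=0$, or $M\ge1$ and
\begin{equation}\label{eq:pay}
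\frac\Pi\beta\le f(M,q)\cdot\frac1\beta\left[\frac{2\theta^p}{(p-1)(1-\eta)}+\frac{\theta^p}M+4\theta^2\Big(\frac45\Big)^{p-2}\right].
\end{equation}
For $s\ge4$ the bracket can be replaced by $8\theta^2(4/5)^{p-2}$. As $p\to\infty$, uniformly over $M\ge p^2$, the factor multiplying $f(M,q)$ tends to $\sqrt e$ in \eqref{eq:pay}, and to $0$ after this replacement.

If $M_0\ge p^2(1+b)$, then $p^2\le M\le(1+2p^{-2})M_0$, and convexity gives
\[
f(M,q)\le(1+2p^{-2})^{p+1}\,\frac{f(L_i(a),q)+f(L_j(a),q)}2 .
\]
Otherwise $M\le2p^2(1+b)$, and \eqref{eq:pay} gives $\Pi\le C(1+b)^{p+1}(1+q)^{-2}$. Now $(1+2p^{-2})^{p+1}\to1$ and $\sqrt e/2<9/10$. So for all large $p$, in both cases,
\begin{equation}\label{eq:contract}
\frac\Pi\beta\le\gamma\big(f(L_i(a),q)+f(L_j(a),q)\big)+\frac{C(1+b)^{p+1}}{(1+q)^2},
\end{equation}
where $\gamma=9/10$ if $s=3$ and $\gamma=1/4$ if $s\ge4$.

\medskip\noindent\emph{Step 4: summing over cells.}
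Every charge made before time $T$ is paid by a cell that arrived before time $T$. Put $G=\av{(1+Q)^{-2}}$. By \eqref{eq:collect}, \eqref{eq:b} and \eqref{eq:contract}, and because each port has load at most one,
\[
\sum_vF_v\le\sum_{i,j}\lambda_{ij}\big(\gamma(F_i+F_j)+CG\big)\le\gamma\sum_vF_v+C\Lambda G .
\]
Each $F_v$ is finite, since $L_v(t)\le Nt$. This proves the first claim. For $s\ge4$, summing only over the cells that use port $v$ gives $F_v\le\frac12\max_uF_u+CG$, which proves the second.
\end{proof}

We can now bound the excess backlog.

\begin{thm}\label{thm:additive}
Assume \eqref{eq:traffic}. There is an absolute constant $C$ such that every policy satisfies the following.
\begin{enumerate}
\item[(a)] If $s\ge3$, then $\JM-\JO\le C\Lambda N\max_{i,j}\lambda_{ij}$. For uniform traffic this is at most $C\Lambda$.
\item[(b)] If $s\ge4$, then $J_j-q_j\le C\lambda_j$ for every $j$. Hence $\JM-\JO\le C\Lambda$.
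\item[(c)] If $s=3$ and $\delta>0$, then $\JM-\JO\le C(\delta)\Lambda\eps^{-\delta}$, where $\eps=\min_j\eps_j$ and $C(\delta)$ depends only on $\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Lemmas \ref{lem:drift} and \ref{lem:idle} give
\begin{equation}\label{eq:reduce}
\av{Z_j}-q_j\le\frac1{\eps_j}\sum_i\lambda_{ij}\av{L_i^2\,\ind{L_i\ge\max(s,Q_j)}}.
\end{equation}
Fix $p$ and take $Q=Q_j$ in Lemma \ref{lem:charge}. Note that $L_i^2\le L_i^{p-1}$, and that $\lim\av{(1+Q_j)^{-2}}\le8\eps_j$ by Lemma \ref{lem:small}. The first bound of Lemma \ref{lem:charge} gives $J_j-q_j\le8C_p\Lambda\max_i\lambda_{ij}$, and summing over $j$ proves (a). The second bound gives (b).

For (c), observe that for $r\ge1$,
\[
L_i^2\,\ind{L_i\ge Q_j}\le r^2\ind{Q_j\le r}+r^{3-p}L_i^{p-1}.
\]
Insert this in \eqref{eq:reduce} and sum over $j$. Apply Lemma \ref{lem:small} to the first term, and Lemma \ref{lem:charge} with $Q=0$ to the second. We obtain $\JM-\JO\le8\Lambda r^3+C_p\Lambda r^{3-p}/\eps$. Now take $p\ge3/\delta$ and $r=\eps^{-1/p}$.
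\end{proof}

When $s$ is large, exponential moments give a much smaller constant.

\begin{thm}\label{thm:large}
There is an absolute constant $s_0$ such that, for $s\ge s_0$, traffic satisfying \eqref{eq:traffic}, every policy and every output $j$,
\[
J_j-q_j\le16\lambda_j\left(\frac{80s^4}{s!}\right)^s .
\]
\end{thm}

\begin{proof}
Put $\mu=2e^{s-1}s^{3-s}$ and $w=1/(5\mu)$, and take $s$ large enough that $w\ge8$. Let $\omega(t)=2^{-Q_j(t)}$, so that $\omega(a+k)\le2^k\omega(a)$. Define the finite quantities
\[
\rho=\max_i\av{\omega\,w^{L_i}},\qquad \chi=\max_l\av{\omega\,s^{L_l}},
\]
where the maxima are over inputs and outputs respectively.

Suppose $L_i(t)\ge1$. Let the oldest waiting cell at input $i$ have destination $l$ and arrival slot $a=t-k$. Then $L_i(t)\le k$. By \eqref{eq:wait}, either $L_i(a)\ge2k$ or $L_l(a)+B_k-1\ge(s-3)k$. Therefore
\[
w^{L_i(t)}\le w^k\left(w^{L_i(a)-2k}+s^{L_l(a)+B_k-1-(s-3)k}\right).
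\]
Multiply by $\omega(t)$, sum over the possible oldest cells, and use \eqref{eq:mgf} with $z=s$. Including the times with $L_i(t)=0$, we get
\begin{equation}\label{eq:rho}
\rho\le\av\omega+\rho\sum_{k\ge1}(2/w)^k+\chi\sum_{k\ge1}(w\mu)^k .
\end{equation}

Next suppose $L_l(t)\ge1$. Let an oldest waiting cell for output $l$ have input $i$ and arrival slot $a=t-k$. Then $L_l(t)\le B_k$. If $L_i(a)\le2k$, then \eqref{eq:wait} also gives $L_l(t)\le L_l(a)+B_k-1-(s-3)k$. So in every case
\[
s^{L_l(t)}\le s^{L_l(a)+B_k-1-(s-3)k}+s^{B_k}w^{L_i(a)-2k}.
\]
The same summation yields
\begin{equation}\label{eq:chi}
\chi\le\av\omega+\chi\sum_{k\ge1}\mu^k+\rho\,s\sum_{k\ge1}(2e^{s-1}/w^2)^k .
\end{equation}

We have $\sum_{k\ge1}(w\mu)^k=1/4$. The other three coefficients of $\rho$ and $\chi$ on the right of \eqref{eq:rho} and \eqref{eq:chi} tend to zero as $s\to\infty$. Hence $\max(\rho,\chi)\le2\av\omega$ for large $s$. Finally,
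\[
L_i^2\,\ind{L_i\ge\max(s,Q_j)}\le4^{L_i}2^{L_i-Q_j}\ind{L_i\ge s}\le(8/w)^s\,\omega\,w^{L_i},
\]
and $\lim\av\omega\le8\eps_j$ by Lemma \ref{lem:small}. So \eqref{eq:reduce} gives $J_j-q_j\le16\lambda_j(8/w)^s$. The inequality $s!\le s^{s+1/2}e^{1-s}$ shows that $8/w\le80s^4/s!$.
\end{proof}

The next theorem shows that a loss of this size can occur, and that it persists in heavy traffic. Let
\[
\ell_s=\frac1{4s^4(48s^2\,s!)^s}.
\]

\begin{thm}\label{thm:lower}
For every $s\ge3$ there is a policy for the switch with $N=s^2$ such that, under uniform traffic of any load $\lambda$,
\[
\JM-\JO\ge\ell_s\lambda^{s^2+s}\Lambda .
\]
\end{thm}

\begin{proof}
The policy acts as follows in slot $t$. If $A_{N2}(t-1)=1$ and $X_{N1}(t)\ge s$, it matches input $N$ to output $1$ in every round. Otherwise, in every round it matches output $1$ to the lowest numbered input holding a cell for it, if there is one. Each choice is extended to a maximal matching in any fixed way.

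Let $\mathcal E_t$ be the event that both of the following hold.
\begin{enumerate}
\item In each of the slots $t,\dots,t+s-1$, input $N$ and exactly $s$ other inputs receive a cell for output $1$, and no cell arrives for output $2$.
\item In slot $t+s$, input $N$ is the only input that receives a cell for output $2$.
\end{enumerate}
For $N=s^2$ and $s\ge3$ we have $s!\binom{N-1}sN^{-s}\ge1-\frac{s(s+1)}{2N}\ge\frac13$. Also $(1-2/N)^N\ge\frac1{16}$ and $(1-1/N)^N\ge\frac14$. Hence
\[
P(\mathcal E_t)\ge\left(\frac{\lambda^{s+1}}{48N\,s!}\right)^s\frac\lambda{4N}=\ell_s\lambda^{s^2+s}\Lambda .
\]

Suppose $Q_2(t)=0$ and $\mathcal E_t$ occurs. This has probability at least $(1-\lambda)P(\mathcal E_0)$. Put $u=t+s+1$. In slots $t+1,\dots,t+s$ the second rule of the policy applies, and each of these slots begins with at least $s$ cells for output $1$ at inputs below $N$. So no cell moves from input $N$ to output $1$ in these slots, and $X_{N1}(u)\ge s$. In slot $u$, input $N$ is therefore matched to output $1$ in every round.

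Let $\Delta=Z_2-Q_2$. We have $Q_2(u-1)=0$ and $Q_2(u)=1$. Either $Z_2(u)\ge2$, or the only cell for output $2$ is at input $N$ and $U_2(u)=1$. In both cases $\Delta(u+1)\ge1$. The difference $\Delta$ can decrease only in a slot that begins with $Q_2=0$. So $\Delta\ge1$ at times $u+1,\dots,u+\tau$, where $u+\tau$ is the first zero of $Q_2$ after $u$.

The length $\tau$ is independent of the arrivals before slot $u$, and $E[\tau]=1/(1-\lambda)$ by Wald's identity. Different values of $t$ give different busy periods of $Q_2$, so these intervals are disjoint. Consequently, for every integer $m\ge1$,
\[
\liminf\av\Delta\ge(1-\lambda)P(\mathcal E_0)\,E[\min(\tau,m)] .
\]
Let $m\to\infty$, and use $Z_j\ge Q_j$ at the other outputs.
\end{proof}

We now combine these bounds. Let $c_s$ be the supremum of the excess delay under uniform traffic, over all $N\ge2$, all $0<\lambda<1$ and all policies with speedup $s$.

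\begin{thm}\label{thm:main}
The constant $c_s$ is positive and finite for every $s\ge3$, and $c_s=(s!)^{-s+O(1)}$. For uniform traffic, $s\ge3$ and $N\ge2$, every policy satisfies
\begin{equation}\label{eq:main}
\frac{\JM}{\JO}\le1+\min\left\{\frac\lambda{s(s-2\lambda)},\;4c_s(1-\lambda)\right\}\le1+\frac1{s(s-2)} .
\end{equation}
For $N=s^2$, some policy has $\JM/\JO\ge1+\ell_s\lambda^{s^2+s}(1-\lambda)$ at every load.
\end{thm}

\begin{proof}
Theorem \ref{thm:additive}(a) shows that $c_s$ is finite. Letting $\lambda\to1$ in Theorem \ref{thm:lower} gives $c_s\ge\ell_s$. Theorem \ref{thm:large} gives $c_s\le16(80s^4/s!)^s$ for $s\ge s_0$. Both bounds are $(s!)^{-s+O(1)}$, since $s^s\le(s!)^2$. The two terms of the minimum come from Theorem \ref{thm:explicit} and from the definition of $c_s$, each combined with \eqref{eq:OQ}. The last claim follows from Theorem \ref{thm:lower} and \eqref{eq:OQ}.
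\end{proof}

Table \ref{tab:values} compares the explicit part of \eqref{eq:main} with the earlier bound.

\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|}
\hline
$s$ & $3$ & $4$ & $5$ & $8$ & $15$\\ \hline
Bound \eqref{eq:CL} of \cite{CL06}, $N=128$ & $3.36$ & $2.65$ & $2.42$ & $2.20$ & $2.10$\\ \hline
$1+1/(s(s-2))$, every $N$ & $1.334$ & $1.125$ & $1.067$ & $1.021$ & $1.006$\\ \hline
\end{tabular}
\caption{Bounds on $\JM/\JO$ for uniform traffic, valid at all loads.}
\label{tab:values}
\end{table}

At speedup $2$, Theorem \ref{thm:explicit} bounds the ratio by $1+\lambda/(4(1-\lambda))$. This is below the factor $5$ of \cite{Shah03} when $\lambda<16/17$. For a fixed switch size we can also settle the heavy traffic limit.

\begin{thm}\label{thm:two}
For uniform traffic and $s=2$, every policy has $\JM-\JO\le C(N)$, where $C(N)$ depends only on $N$. Hence $\JM/\JO\to1$ as $\lambda\to1$ with $N$ fixed.
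\end{thm}

\begin{proof}
For input-output pairs $e$ and $e'$, let $H_{ee'}=1$ if they share a port, including when $e=e'$, and let $H_{ee'}=0$ otherwise. We use the Lyapunov function $V=X^{\mathsf T}HX$ of \cite{Dai00,Neely09}. With $n=\sum_eX_e$, we have $n^2/N\le V\le n^2$.

The pairs that share a port with $e$ have total arrival rate at most $2-1/N$. If $X_e\ge2$, they receive at least two transfers in the slot. A slot has at most $3N$ arrivals and transfers in all. Expanding the quadratic form gives
\[
E[V(t+1)-V(t)\mid\F_t]\le-\frac{2n(t)}N+13N^2,\qquad |V(t+1)-V(t)|\le6Nn(t)+9N^2 .
\]
So the increments of $\sqrt V$ are bounded in terms of $N$. By concavity, its drift is at most $-1/(2N)$ when $n\ge13N^3$. As in \cite{Hajek82}, a second order expansion of the exponential now gives $\alpha,\delta,C>0$, depending only on $N$, such that $W=e^{\alpha\sqrt V}$ satisfies
\[
E[W(t+1)\mid\F_t]\le e^{-2\delta}W(t)+C .
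\]
We may decrease $\delta$ so that $2\delta\sqrt N\le\alpha$. Since $Q_j$ falls by at most one per slot,
\[
(1-e^{-\delta})\av{We^{-\delta Q_j}}\le Ce^\delta\av{e^{-\delta Q_j}}+1/T .
\]
If $U_j=1$, then $Q_j\le Z_j\le n$. Hence $Z_jU_j\le ne^{\delta(n-Q_j)}\le\delta^{-1}We^{-\delta Q_j}$. Lemmas \ref{lem:drift} and \ref{lem:small} complete the proof.
\end{proof}

\section{Conclusions}

Under uniform Bernoulli traffic and speedup at least $3$, choosing maximal matchings arbitrarily costs only a bounded amount of mean delay, whatever the load and the switch size. The worst case cost decays as $(s!)^{-s+O(1)}$. We have not optimized the constant in Theorem \ref{thm:additive}, so at small speedups the numerically useful bound is that of Theorem \ref{thm:explicit}.

Two questions remain open. The first is whether the excess delay at speedup $2$ is bounded independently of $N$ under uniform traffic. The second is whether the factor $\eps^{-\delta}$ in Theorem \ref{thm:additive}(c) can be removed.

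\end{document}
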